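# Optimal bounds for the Bouligand and Clarke subdifferentials of spectral mappings in Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric, locally Lipschitz mapping $g$ generates a spectral mapping $G$ on a Euclidean Jordan algebra. A formula of Baes expresses the Bouligand subdifferential of $G$ through that of $g$. We show that both inclusions in this formula can fail at multiple eigenvalues, and in simple algebras we characterize the points where it holds. We replace it by an upper bound that is valid for every $g$, and we prove that this bound is attained for every prescribed value and Clarke subdifferential of $g$ at the point considered. When the Jacobians of $g$ are confined to a permutation-invariant convex body, the resulting formula for the Clarke subdifferential is exact at all points for a Baire-typical $g$. For a typical symmetric proximal mapping, we also compute the Bouligand subdifferential explicitly at all points.

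**Keywords:** Euclidean Jordan algebras, spectral mappings, generalized Jacobians.

**AMS Classification:** 49J52, 17C20, 47A55

## 1 Introduction

Many equations of conic optimization involve a mapping $F$ that is locally Lipschitz but not differentiable. Two sets then stand in for its Jacobian. The *Bouligand subdifferential* $\partial_BF(x)$ collects the limits of $F'(x_m)$ along sequences of differentiability points $x_m\to x$. The *Clarke subdifferential* $\partial_CF(x)$ is its convex hull. Nonsmooth Newton methods draw their iteration matrices from these sets, and their convergence theory asks that these matrices be nonsingular [Qi93, QS93].

Often, $F$ is built from a *spectral mapping* $G$, which applies a symmetric mapping $g$ to the eigenvalues $\lambda(u)$ of its argument $u$. One would like to read $\partial_BG(u)$ from the subdifferentials of $g$ at $\lambda(u)$. Theorem 3.1 of Baes [Bae08] states a formula of this kind for every locally Lipschitz $g$. Its proof identifies the limit of a divided difference $(g_i(x)-g_j(x))/(x_i-x_j)$, as $x_i$ and $x_j$ merge, with a combination of entries of $\lim g'(x)$. These limits can differ, and the formula is false in general (Example 3.7).

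The other results known to us require more of $g$. The subdifferentials of the projection onto the semidefinite cone are computed in [PSS03, MS06], and symmetric cones are treated in [KTX09]. These descriptions already contain coefficients that Baes's formula misses. For separable $g$, Chen, Qi and Tseng [CQT03] bound each limiting divided difference by an interval; see [QY03] for related work on gradients of spectral functions. Ding, Sun, Sun and Toh [DSST20] allow nonseparable $g$ on matrix spaces. They identify $\partial_BG(u)$ with the Bouligand subdifferential of $G'(u;\cdot)$ at $0$, under hypotheses that include directional differentiability of $g$ and strict differentiability of the remainder. For real-valued spectral functions, exact transfer formulas are available [LT20].

We determine here all the operators that can belong to $\partial_BG(u)$ when $g(\lambda(u))$ and $K=\partial_Cg(\lambda(u))$ are given, with no assumption beyond symmetry and local Lipschitz continuity. The limiting divided differences range jointly over a set $\mathcal S(K)$. For every $K$, a single mapping $g$ realizes all the resulting operators (Theorem 3.4). The set $\mathcal S(K)$ is defined by an equivariant interpolation problem, which we solve for three classes in Proposition 3.5. Optimality refers to a prescribed Clarke subdifferential; we do not claim it for every prescribed nonconvex $\partial_Bg(\lambda(u))$. Theorem 3.6 says exactly when Baes's formula holds in a simple algebra. Section 4 contains the exact formulas for typical mappings and an application to nonsingularity.

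Several of our tools are borrowed. Resolving a collision of points scale by scale is the idea behind the compactification of [FM94], and chains of directions appear in lexicographic differentiation [Nes05]. Logarithmic cutoffs are classical. Without symmetry, every compact convex set of matrices is known to be a Clarke subdifferential [BF21], and typical Lipschitz functions have maximal Clarke subdifferentials [BW00]. Our task is to control the Jacobian and all the divided differences simultaneously.

## 2 Preliminaries on Euclidean Jordan algebras

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with inner product $\langle v,w\rangle=\mathrm{tr}(vw)$; our reference is [FK94]. The vector $\lambda(v)$ of decreasingly ordered eigenvalues depends continuously on $v$. The Jordan frames $c=(c_1,\dots,c_r)$ form a compact set. Each of them induces the orthogonal Peirce decomposition
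$$h=\sum_i h_ic_i+\sum_{i<j}h_{ij},\qquad h_i=\langle c_i,h\rangle,\quad h_{ij}=4c_i(c_jh)\in\mathcal J_{ij}.$$
If $\mathcal J$ is simple, no space $\mathcal J_{ij}$ is zero.

Let $\mathcal P$ be the group of $r\times r$ permutation matrices, and $\Gamma$ a subgroup. A mapping $f$ is *$\Gamma$-equivariant* if $f(Px)=Pf(x)$ for all $P\in\Gamma$, and *symmetric* if it is $\mathcal P$-equivariant. A set $K$ of matrices is *$\Gamma$-invariant* if $PKP^T=K$ for all $P\in\Gamma$. A vector is *regular* if its coordinates are distinct.

We denote by $P_{ij}$ the transposition of $i$ and $j$, and by $\nu_{ij}$ the difference of the $i$-th and $j$-th unit vectors. We set
$$\theta_{ij}(A):=\tfrac12\nu_{ij}^TA\nu_{ij}=\tfrac12(A_{ii}-A_{ij}-A_{ji}+A_{jj}).$$
As $\nu_{ij}$ spans the $(-1)$-eigenspace of $P_{ij}$,
$$AP_{ij}=P_{ij}A\quad\Longrightarrow\quad (Az)_i-(Az)_j=\theta_{ij}(A)(z_i-z_j)\ \text{ for all }z.\tag{1}$$

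Let $Q\subseteq\mathbb R^r$ be open and stable under $\mathcal P$. Let $g:Q\to\mathbb R^r$ be symmetric and locally Lipschitz, with set of differentiability points $D_g$. It generates the spectral mapping $G(\sum_ix_ic_i):=\sum_ig_i(x)c_i$. We write
$$\Delta^g_{ij}(x):=\frac{g_i(x)-g_j(x)}{x_i-x_j}\ \text{ if }x_i\ne x_j,\qquad \Delta^g_{ij}(x):=\theta_{ij}(g'(x))\ \text{ if }x_i=x_j\text{ and }x\in D_g.$$

**Theorem 2.1** ([Bae06, Proposition 4.5.1 and Theorem 5.5.1], [Bae07, Theorem 51]) *The mapping $G$ is locally Lipschitz. It is differentiable at $v=\sum_ix_ic_i$ if and only if $x\in D_g$, and then*
$$G'(v)h=\sum_{i,j}g'_{ij}(x)h_jc_i+\sum_{i<j}\Delta^g_{ij}(x)h_{ij}.$$

Let $K$ be a nonempty compact convex set of $r\times r$ matrices, and $K^\delta$ its closed $\delta$-neighborhood in the operator norm. A *$K$-map* is a Lipschitz mapping whose Jacobian lies in $K$ almost everywhere. Its domain is open and convex, and equals $\mathbb R^r$ unless stated otherwise. If $K$ consists of symmetric matrices, every $K$-map is a gradient.

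**Lemma 2.2** *(a) Every $K$-map satisfies $f(x')-f(x)\in K(x'-x)$. (b) Locally uniform limits of $K$-maps are $K$-maps. (c) The Jacobian of a $K$-map lies in $K$ wherever it exists.*

**Proof**

A continuous mapping is a $K$-map exactly when all its mollifications have their Jacobians in $K$. This gives (a) and (b). For (c), apply (b) to $z\mapsto(f(x+tz)-f(x))/t$ as $t\downarrow0$. ■

The next lemma inserts one $K$-map into another at an arbitrarily small cost.

**Lemma 2.3** *Let $K$ be $\Gamma$-invariant, let $f$ be a $\Gamma$-equivariant $K^\delta$-map with $\delta\ge0$, and let $p\in\mathbb R^r$, $\eta>0$. There exists $\rho\in(0,\eta)$ with the following property. For every $K$-map $\varphi$ that vanishes at $0$ and is equivariant under the stabilizer of $p$ in $\Gamma$, there is a $\Gamma$-equivariant $K^{\delta+\eta}$-map $\tilde f$ such that*
$$\tilde f=f\ \text{ outside }\Gamma B(p,\eta),\qquad \tilde f(p+z)=f(p)+\varphi(z)\ \text{ for }\|z\|<\rho.$$
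*If $f$ and $\varphi$ are gradients, $\tilde f$ can be taken to be a gradient.*

**Proof**

Choose $R<\eta$ so that the balls of radius $R$ around the distinct points of $\Gamma p$ are disjoint. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $0<\kappa\le1$, the radial function $\chi(z):=\chi_0(\kappa\log(\|z\|/R))$ is supported in $B(0,R)$ and equals $1$ for $\|z\|\le\rho:=Re^{-2/\kappa}$. It satisfies
$$\|z\|\,\|\nabla\chi(z)\|+\|z\|^2\|\nabla^2\chi(z)\|\le C\kappa,$$
with $C$ independent of $\kappa$.

The mapping $d(z):=f(p)+\varphi(z)-f(p+z)$ vanishes at $0$ and is equivariant under the stabilizer of $p$. It has a Lipschitz constant $L$ depending only on $K$ and $\delta$. Put $\tilde f(p+z):=f(p+z)+\chi(z)d(z)$ for $\|z\|<R$. Extend this to $\Gamma B(p,R)$ by equivariance, and by $f$ elsewhere. Almost everywhere in $B(p,R)$,
$$\tilde f'=(1-\chi)f'+\chi\varphi'+d\,\nabla\chi^T.$$
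The first two terms add up to an element of $K^\delta$, and the last has norm at most $CL\kappa$.

In the gradient case, write $d=\nabla\Phi$ with $\Phi(0)=0$. Then $\Phi$ is invariant under the stabilizer of $p$, and $|\Phi(z)|\le L\|z\|^2/2$. Use $\nabla(\chi\Phi)$ in place of $\chi d$. The error term becomes $d\,\nabla\chi^T+\nabla\chi\,d^T+\Phi\nabla^2\chi$, of norm at most $2CL\kappa$. In both cases it suffices to take $2CL\kappa\le\eta$, a choice independent of $\varphi$. ■

## 3 Bouligand subdifferential of spectral mappings

We fix $u\in\mathcal J$ with $\lambda:=\lambda(u)\in Q$. Let $W$ be the stabilizer of $\lambda$ in $\mathcal P$, and let $M_1,\dots,M_s$ be the blocks of indices on which $\lambda$ is constant. We denote by $T$ the set of *tied pairs*, that is, the pairs $\{i,j\}$ with $i\neq j$ and $\lambda_i=\lambda_j$. From now on, $\theta(A)$ and $\Delta^g(x)$ are arrays in $\mathbb R^T$, which carries the maximum norm.

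Let $\mathcal F(u)$ be the set of Jordan frames with $u=\sum_i\lambda_ic_i$. For $c\in\mathcal F(u)$, a matrix $A$ and $\Theta\in\mathbb R^T$, define
$$V_c(A,\Theta)h:=\sum_{i,j}A_{ij}h_jc_i+\sum_{\{i,j\}\in T}\Theta_{ij}h_{ij}+\sum_{\substack{i<j\\ \lambda_i\ne\lambda_j}}\frac{g_i(\lambda)-g_j(\lambda)}{\lambda_i-\lambda_j}h_{ij}.$$
This operator is affine in $(A,\Theta)$ and depends on $g$ only through $g(\lambda)$. After grouping the terms $(i,j)$ and $(j,i)$, Theorem 3.1 of [Bae08] asserts that $\partial_BG(u)$ equals
$$\mathcal B:=\{V_c(A,\theta(A)):c\in\mathcal F(u),\ A\in\partial_Bg(\lambda)\}.$$

Let $\mathcal E$ be the set of limits of $(g'(x_m),\Delta^g(x_m))$ along sequences $x_m\to\lambda$ in $D_g$. The usual compactness argument (compare [CQT03, MS06]) gives the following starting point.

**Proposition 3.1** *We have*
$$\partial_BG(u)=\{V_c(A,\Theta):c\in\mathcal F(u),\ (A,\Theta)\in\mathcal E\}.$$
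*The set $\mathcal E$ is compact. Its first projection is $\partial_Bg(\lambda)$. Its second projection is the set of limits of $\Delta^g(x_m)$ along sequences of regular points $x_m\to\lambda$.*

**Proof**

Let $L$ be a Lipschitz constant of $g$ on a ball centered at $\lambda$. Comparing $g(x)$ with $g(P_{ij}x)$ shows that $\|\Delta^g\|\le L$ on this ball. This gives the compactness and the first projection.

If $x_m\to\lambda$ defines $(A,\Theta)\in\mathcal E$ and $c\in\mathcal F(u)$, then $G'(\sum_ix_{m,i}c_i)\to V_c(A,\Theta)$ by Theorem 2.1. Conversely, let $v_m\to u$ and $G'(v_m)\to V$. Then $x_m:=\lambda(v_m)$ lies in $D_g$ and tends to $\lambda$. Along a subsequence, frames of $v_m$ converge to some $c\in\mathcal F(u)$, and $(g'(x_m),\Delta^g(x_m))$ converges to some $(A,\Theta)\in\mathcal E$. Hence $V=V_c(A,\Theta)$.

For the second projection, one inclusion holds because $D_g$ is dense and $\Delta^g$ is continuous at regular points. For the other, let $x\in D_g$ and let $z$ be regular. Then $x+tz$ is regular for small $t>0$. If $x_i=x_j$, then $g_i(x)=g_j(x)$ and $g'(x)$ commutes with $P_{ij}$. By (1), $\Delta^g(x+tz)\to\Delta^g(x)$ as $t\downarrow0$. ■

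It remains to understand how $\Theta$ is constrained by the subdifferentials of $g$. We call a set of $r\times r$ matrices *admissible* if it is nonempty, compact, convex and $W$-invariant. Since $g'(Px)=Pg'(x)P^T$, the set $\partial_Cg(\lambda)$ is admissible.

**Definition 3.2** *Let $K$ be admissible. A $K$-chain consists of vectors $z^1,\dots,z^n\in\mathbb R^r$ and $K$-maps $f^1,\dots,f^n$ with the following properties, where $W_0:=W$ and $W_k:=\{P\in W_{k-1}:Pz^k=z^k\}$:*

- *each $f^k$ is $W_{k-1}$-equivariant;*
- *the group $W_n$ is trivial.*

*The level of a tied pair $\{i,j\}$ is the least $k$ with $z^k_i\ne z^k_j$. The slopes of the chain are*
$$\Theta_{ij}:=\frac{f^k_i(z^k)-f^k_j(z^k)}{z^k_i-z^k_j},\qquad k\text{ the level of }\{i,j\}.$$
*We denote by $\mathcal S(K)\subseteq\mathbb R^T$ the set of slope arrays of all $K$-chains.*

Steps with $W_k=W_{k-1}$ can be discarded, so $n\le r-s$ suffices. Subtracting $f^k(0)$ from $f^k$ changes neither equivariance nor slopes. If $\{i,j\}$ has level $k$, then $P_{ij}\in W_{k-1}$. Lemma 2.2(a), applied to $f^k$ at $z^k$ and $P_{ij}z^k$, gives
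$$\Theta_{ij}\,\nu_{ij}\in K\nu_{ij},\qquad\text{and therefore}\qquad\Theta_{ij}\in\theta_{ij}(K).\tag{2}$$

**Lemma 3.3** *Let $W\subseteq\Gamma\subseteq\mathcal P$, let $K$ be admissible and $\Gamma$-invariant, and let $f$ be a $\Gamma$-equivariant $K$-map. Let $p$ have stabilizer $W$ in $\Gamma$, and let $A\in K$, $\Theta\in\mathcal S(K)$, $\varepsilon>0$. There exist a $\Gamma$-equivariant $K^\varepsilon$-map $\tilde f$, equal to $f$ outside $\Gamma B(p,\varepsilon)$, and a regular point $x\in B(p,\varepsilon)$, such that*
$$\tilde f'=A\ \text{ near }x,\qquad\|\Delta^{\tilde f}(x)-\Theta\|<\varepsilon.$$
*If $K$ consists of symmetric matrices, $\tilde f$ can be taken to be a gradient.*

**Proof**

Take a $K$-chain with slopes $\Theta$ and with $f^k(0)=0$. Put $\eta:=\varepsilon/(n+1)$, $F_0:=f$ and $p_0:=p$. We construct $\Gamma$-equivariant $K^{k\eta}$-maps $F_k$ and points $p_k$ such that:

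- $F_k=f$ outside $\Gamma B(p,k\eta)$, and $\|p_k-p\|\le k\eta$;
- the stabilizer of $p_k$ in $\Gamma$ is $W_k$;
- $|\Delta^{F_k}_{ij}(p_k)-\Theta_{ij}|<\varepsilon$ for every tied pair of level at most $k$.

Let $\rho$ be given by Lemma 2.3 for $F_{k-1}$, $p_{k-1}$ and $\eta$. For $t>0$ with $t\|z^k\|<\rho$, insert the $K$-map $\varphi(z):=tf^k(z/t)$ and call the result $F_k$. With $p_k:=p_{k-1}+tz^k$, we have
$$F_k(p_k)=F_{k-1}(p_{k-1})+tf^k(z^k).$$
For small $t$, the stabilizer of $p_k$ is $W_k$, and the strict inequalities for the pairs of lower level persist. If $\{i,j\}$ has level $k$, then $P_{ij}$ fixes both $p_{k-1}$ and $F_{k-1}(p_{k-1})$. Hence $\Delta^{F_k}_{ij}(p_k)=\Theta_{ij}$, which completes the induction.

The stabilizer of $p_n$ is trivial, so Lemma 2.3 lets us insert $\varphi(z):=Az$ at $p_n$. This yields $\tilde f$, with $\tilde f(p_n)=F_n(p_n)$. Any regular $x$ close enough to $p_n$ has the required properties. For symmetric matrices, use the gradient version of Lemma 2.3 throughout. ■

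Our main result follows.

**Theorem 3.4** *(a) For every symmetric locally Lipschitz $g$, with $K:=\partial_Cg(\lambda)$,*
$$\partial_BG(u)\subseteq\{V_c(A,\Theta):c\in\mathcal F(u),\ A\in\partial_Bg(\lambda),\ \Theta\in\mathcal S(K)\}.\tag{3}$$

*(b) Let $K$ be any admissible set, and $\mu$ any vector fixed by $W$. There is a symmetric locally Lipschitz $g$, defined on a neighborhood of $\mathcal P\lambda$, such that $g(\lambda)=\mu$, $\partial_Bg(\lambda)=\partial_Cg(\lambda)=K$, and (3) is an equality. If $K$ consists of symmetric matrices, $g$ can be taken to be the gradient of a permutation-invariant function.*

*Consequently, a linear operator belongs to $\partial_BG(u)$ for some $g$ with $g(\lambda)=\mu$ and $\partial_Cg(\lambda)=K$ if and only if it equals $V_c(A,\Theta)$ for some $c\in\mathcal F(u)$, $A\in K$ and $\Theta\in\mathcal S(K)$.*

**Proof**

(a) Let $(A,\Theta)\in\mathcal E$. By Proposition 3.1, there are regular points $x_m\to\lambda$ with $\Delta^g(x_m)\to\Theta$. We extract a $K$-chain from this sequence.

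Suppose that the first $k-1$ steps are built and that $W_{k-1}$ is not trivial. Let $y_m$ be the average of the points $Px_m$, $P\in W_{k-1}$, and let $t_m:=\|x_m-y_m\|$. Then $y_m\to\lambda$ and $t_m\to0$. Moreover $t_m>0$, because $x_m$ is regular. Set
$$z_m:=\frac{x_m-y_m}{t_m},\qquad f_m(z):=\frac{g(y_m+t_mz)-g(y_m)}{t_m}.$$
The mappings $f_m$ are $W_{k-1}$-equivariant and vanish at $0$. For every $\delta>0$, $g$ is a $K^\delta$-map on some ball around $\lambda$. So $f_m$ is a $K^\delta$-map on any fixed ball once $m$ is large.

By the Arzelà–Ascoli Theorem and Lemma 2.2(b), a subsequence of $f_m$ converges locally uniformly to a $W_{k-1}$-equivariant $K$-map $f^k$. We may also assume that $z_m$ converges to some $z^k$. This unit vector has zero average over $W_{k-1}$, so $W_k$ is a proper subgroup of $W_{k-1}$.

If $\{i,j\}$ has level $k$, then $P_{ij}$ fixes $y_m$ and $g(y_m)$. Therefore
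$$\Delta^g_{ij}(x_m)=\frac{f_{m,i}(z_m)-f_{m,j}(z_m)}{z_{m,i}-z_{m,j}}\longrightarrow\frac{f^k_i(z^k)-f^k_j(z^k)}{z^k_i-z^k_j}.$$
The groups $W_k$ decrease strictly, so the construction ends with a $K$-chain whose slopes are $\Theta$. We have proved
$$\mathcal E\subseteq\partial_Bg(\lambda)\times\mathcal S(K),\tag{4}$$
and (3) follows.

(b) Averaging an element of $K$ over $W$ gives a matrix $A_0\in K$ that commutes with $W$. The mapping $f_0(x):=\mu+A_0(x-\lambda)$ is a $W$-equivariant $K$-map. With any regular vector it forms a $K$-chain, so $\mathcal S(K)$ is not empty. Choose a sequence $(A_m,\Theta_m)_{m\ge1}$ in $K\times\mathcal S(K)$ that has every point of this set as a cluster point.

Put $p_m:=\lambda+2^{-m}(1,\dots,1)^T$ and $\varepsilon_m:=8^{-m}$. The balls $B_m:=B(p_m,\varepsilon_m)$ are stable under $W$. Their closures are disjoint and do not contain $\lambda$. Apply Lemma 3.3 with $\Gamma=W$ to $f_0,p_m,A_m,\Theta_m,\varepsilon_m$, and denote the outcome by $f_m$ and $x_m$. Define
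$$f:=f_0+\sum_{m\ge1}(f_m-f_0).$$
The $m$-th term vanishes outside $B_m$ and is $O(\varepsilon_m)$, so the series converges uniformly. Its partial sums are $K^1$-maps. On a ball around $\lambda$ that misses $B_1,\dots,B_{m-1}$, they are $K^{\varepsilon_m}$-maps. By Lemma 2.2(b) and (c), $f$ is Lipschitz and $\partial_Bf(\lambda)\subseteq K$.

As $f$ is $W$-equivariant, the rule $g(Px):=Pf(x)$, for $P\in\mathcal P$ and $x$ in a small ball around $\lambda$, defines a symmetric mapping with $g(\lambda)=\mu$. For large $m$ we have $g'(x_m)=A_m$ and $\|\Delta^g(x_m)-\Theta_m\|<\varepsilon_m$. Hence $\mathcal E\supseteq K\times\mathcal S(K)$. It follows that $\partial_Bg(\lambda)=K$ and, by (4), that
$$\mathcal E=K\times\mathcal S(K).$$
Proposition 3.1 now gives equality in (3).

If $K$ consists of symmetric matrices, we take gradients for the $f_m$. Then $f$ is a gradient, and its potential is $W$-invariant because $W$ fixes $\lambda$. This potential extends by symmetry to a potential of $g$. ■

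The proof shows that $\mathcal S(K)$ is compact. To evaluate it, let $\mathcal L(K)$ be the closure of the set of arrays
$$\Theta_{ij}=\frac{y_i-y_j}{x_i-x_j},\qquad\{i,j\}\in T,\tag{5}$$
that satisfy $\Theta_{ij}\in\theta_{ij}(K)$ for all tied pairs. Here $x,y\in\mathbb R^r$, and $x$ has distinct coordinates in each block. By invariance, the interval $\theta_{ij}(K)$ depends only on the block containing $i$ and $j$.

**Proposition 3.5** *For every admissible $K$, we have $\mathcal S(K)\subseteq\mathcal L(K)$. Moreover:*

*(a) If every eigenvalue of $u$ has multiplicity at most two, then $\mathcal S(K)=\prod_{\{i,j\}\in T}\theta_{ij}(K)$.*

*(b) If all the $\theta_{ij}(K)$, $\{i,j\}\in T$, equal one interval $I$, and $K$ contains the diagonal matrices with diagonal entries in $I$, then $\mathcal S(K)=\mathcal L(K)$.*

*(c) Suppose that $K$ is the set of all matrices whose $i$-th row lies in a compact convex set $C_i$, for each $i$. Then in Definition 3.2 the value $f^k(z^k)$ can be a given vector $y$ if and only if*
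$$Py-y\in K(Pz^k-z^k)\qquad\text{for all }P\in W_{k-1}.\tag{6}$$

**Proof**

Take a $K$-chain with slopes $\Theta$ and $f^k(0)=0$. The arrays (5) built on $x=\sum_kt^kz^k$ and $y=\sum_kt^kf^k(z^k)$ tend to $\Theta$ as $t\downarrow0$. By (2), their entries leave the intervals $\theta_{ij}(K)$ by $o(1)$ at most. On each block with at least two elements, replace $y$ by $(1-\tau)y+\tau\gamma x$, where $\gamma$ is the midpoint of the interval. Let $\tau$ tend to $0$ slowly enough, or take $\tau=1$ if the interval is a point. This shows that $\Theta\in\mathcal L(K)$.

(a) One inclusion is (2). For the other, use one step for each tied pair $\{i,j\}$, with $z^k:=\nu_{ij}$. Choose $A\in K$ with the desired value of $\theta_{ij}(A)$, and let $f^k$ be its average over $W$. Averaging preserves $\theta_{ij}$, because $P\nu_{ij}=\pm\nu_{ij}$ for $P\in W$. We conclude by (1).

(b) Let $x,y$ define an array (5) with entries in $I$. Linear interpolation gives functions $\varphi_\alpha:\mathbb R\to\mathbb R$ with slopes in $I$ and $\varphi_\alpha(x_i)=y_i$ for $i\in M_\alpha$. Then $z^1:=x$ and $f^1_i(z):=\varphi_\alpha(z_i)$, $i\in M_\alpha$, form a $K$-chain with these slopes. Since $\mathcal S(K)$ is closed, it contains $\mathcal L(K)$.

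(c) Necessity is Lemma 2.2(a). For sufficiency we use McShane's extension formula [McS34]. Write $z:=z^k$, let $\sigma_i$ be the support function of $C_i$, and put
$$f_i(x):=\min_{P\in W_{k-1}}\big[(Py)_i+\sigma_i(x-Pz)\big].$$
Then $f_i(x')-f_i(x)\le\sigma_i(x'-x)$, so $f$ is a $K$-map. By (6) and invariance, $(P'y-Py)_i\le\sigma_i(P'z-Pz)$ for all $P,P'\in W_{k-1}$. Hence $f(P'z)=P'y$. The average of the mappings $x\mapsto P^Tf(Px)$ over $W_{k-1}$ is the required $f^k$. ■

Case (a) includes every algebra of rank two, and case (b) includes the operator norm balls and the sets $\{aI\preceq A\preceq bI\}$.

In case (c), $\mathcal S(K)$ can be smaller than $\mathcal L(K)$. Take $r=3$, $u=0$, and the Euclidean unit ball for each $C_i$. Then $\theta_{ij}(K)=[-\sqrt2,\sqrt2]$, and $(\Theta_{12},\Theta_{13},\Theta_{23})=(1.4,\,1.3,\,1.2)$ lies in $\mathcal L(K)$. Suppose a chain has these slopes. As they are distinct, its first nonconstant vector $z$ is regular, and their values force $z_1-z_2=z_2-z_3=:t$. For a cyclic permutation $P$ we have $\|Pz-z\|=\sqrt6\,|t|$, whereas $Py-y$ has a coordinate of modulus $2.6\,|t|$. This contradicts (6).

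We now determine when the formula of [Bae08] is correct.

**Theorem 3.6** *Let $\mathcal J$ be simple. The following statements are equivalent:*

1. *$\partial_BG(u)=\mathcal B$;*
2. *$\partial_BG(u)\subseteq\operatorname{conv}\mathcal B$;*
3. *$\Delta^g(x)-\theta(g'(x))\to0$ as $x\to\lambda$ in $D_g$.*

*They hold if*

4. *for every tied pair, $\theta_{ij}$ is constant on $\partial_Bg(\lambda)$.*

*If $\partial_Bg(\lambda)$ is finite, as it is for piecewise $C^1$ mappings, or if $g$ is semialgebraic near $\lambda$, then all four statements are equivalent.*

**Proof**

Statement 3 says that $\Theta=\theta(A)$ on $\mathcal E$. Thus $4\Rightarrow3$ follows from (2) and (4), and $3\Rightarrow1\Rightarrow2$ from Proposition 3.1.

*Proof of $2\Rightarrow3$.* Fix a block $M$. The idempotent $e:=\sum_{i\in M}c_i$ does not depend on $c\in\mathcal F(u)$. Let $p$ be a primitive idempotent with $ep=p$. Its Peirce components involve only indices of $M$, and $\sum_ip_i=1$. The mapping $h\mapsto2p(ph)-ph$ is the orthogonal projector onto $\mathbb Rp$. For $i\ne j$, this gives
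$$p_ip_j=2\langle pc_i,pc_j\rangle-\langle p,c_ic_j\rangle=\tfrac12\|p_{ij}\|^2.$$
Substituting in the definition of $V_c$, we obtain
$$\langle p,V_c(A,\Theta)p\rangle=\sum_{i\in M}A_{ii}p_i+2\sum_{\substack{i,j\in M\\ i<j}}\big(\Theta_{ij}-\theta_{ij}(A)\big)p_ip_j.\tag{7}$$
Hence, for every $V\in\operatorname{conv}\mathcal B$, the function $q(p):=\langle p,Vp\rangle$ agrees with a linear form on these idempotents.

Now let $(A,\Theta)\in\mathcal E$, $V=V_c(A,\Theta)$, and $i\neq j$ in $M$. Choose $w\in\mathcal J_{ij}$ with $\|w\|^2=2$, so that $w^2=c_i+c_j$ [FK94, Proposition IV.1.4]. The elements $p_\pm:=(c_i+c_j\pm w)/2$ are idempotents of trace one, hence primitive, and their sum is $c_i+c_j$. Statement 2 thus implies $q(p_+)+q(p_-)=q(c_i)+q(c_j)$. By (7), this reads $\Theta_{ij}=\theta_{ij}(A)$.

*Proof of $3\Rightarrow4$ under the additional assumption.* Fix a tied pair, and put $Z:=\theta_{ij}(\partial_Bg(\lambda))$. By Statement 3, Proposition 3.1 and symmetry, $Z$ is the cluster set at $\lambda$ of $\Delta^g_{ij}$ on the half-space $x_i>x_j$. This function is continuous and bounded on small half-balls, which are connected. So $Z$ is an interval. If it is finite, it is a point.

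Let $g$ be semialgebraic. For $y_i=y_j$ and $t>0$, put $\psi(y,t):=\Delta^g_{ij}(y+t\nu_{ij})$. Differentiating $2t\psi=\nu_{ij}^Tg(y+t\nu_{ij})$ gives $t\,\partial_t\psi=\theta_{ij}(g')-\psi$ almost everywhere. By Statement 3, Fubini's Theorem and continuity,
$$|\psi(y,t)-\psi(y,t')|\le\omega(\rho)\,|\log(t/t')|\qquad\text{if }\|y-\lambda\|,\,t,\,t'<\rho,\tag{8}$$
where $\omega(\rho)\to0$ as $\rho\to0$. Also, $|\psi(y,t)-\psi(\lambda,t)|\le L\|y-\lambda\|/t$ for a local Lipschitz constant $L$ of $g$.

The bounded semialgebraic function $\psi(\lambda,\cdot)$ has a limit $\ell$ at $0$. Suppose that $Z$ contains some $\ell'\ne\ell$. The curve selection lemma [BCR98] provides a semialgebraic curve $(y(\tau),t(\tau))\to(\lambda,0)$, as $\tau\downarrow0$, along which $\psi\to\ell'$. With $\bar t(\tau):=t(\tau)+\|y(\tau)-\lambda\|^{1/2}$, the last estimate gives $\psi(y(\tau),\bar t(\tau))\to\ell$.

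For $v$ strictly between $\ell$ and $\ell'$ and small $\tau$, let $t_v(\tau)$ be the least $t\in[t(\tau),\bar t(\tau)]$ with $\psi(y(\tau),t)=v$. This is a positive semialgebraic function of $\tau$. By Puiseux's Theorem, $t_v(\tau)\sim\kappa_v\tau^{q_v}$ with $\kappa_v>0$ and $q_v\in\mathbb Q$. There are uncountably many values $v$, so two of them, $v\ne v'$, have the same exponent. Then $\log(t_v/t_{v'})$ stays bounded, and (8) yields $v=v'$. This contradiction proves that $Z=\{\ell\}$. ■

The additional assumption cannot be removed. For $r\ge2$, the mapping $g(x)=\sin(\log\log(1/\|x\|))\,x$, with $g(0)=0$, satisfies Statement 3 at the origin but not Statement 4.

**Example 3.7** Let $\mathcal J=\mathbb S^2$, the algebra of symmetric $2\times2$ matrices, and $u=0$. For $x_1\ge x_2$, put
$$g(x):=(b(x),-b(x))^T,\qquad b(x):=\min\{x_1-x_2,\ \max\{x_2,0\}\},$$
and extend $g$ by symmetry. This mapping is continuous and piecewise linear. The trace of the operator $V_c(A,\Theta)$ is $\operatorname{tr}A+\Theta_{12}$, and the three pieces give:

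| piece | $\operatorname{tr}A=\theta_{12}(A)$ | limits of $\Delta^g_{12}$ |
|---|---|---|
| $b=0$ | $0$ | $0$ |
| $b=x_2$ | $-1$ | $[0,2]$ |
| $b=x_1-x_2$ | $2$ | $2$ |

The traces of the elements of $\mathcal B$ are $-2$, $0$ and $4$. Those of the elements of $\partial_BG(0)$ fill $[-1,1]\cup\{4\}$. Hence neither set contains the other. Moreover, $\mathcal B\not\subseteq\partial_CG(0)$, so the lower approximation proposed in Proposition 4.1 of [Bae08] fails as well. ■

## 4 A formula for typical Clarke subdifferentials

Taking convex hulls in Theorem 3.4 gives the best upper bound on $\partial_CG(u)$ in terms of $g(\lambda)$ and $\partial_Cg(\lambda)$.

**Proposition 4.1** *With $K=\partial_Cg(\lambda)$,*
$$\partial_CG(u)\subseteq\operatorname{conv}\{V_c(A,\Theta):c\in\mathcal F(u),\ A\in K,\ \Theta\in\mathcal S(K)\}.\tag{9}$$
*For every admissible $K$, equality holds for the mapping of Theorem 3.4(b).*

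We now let $u$ vary. The set $\mathcal S(K)$ depends on $u$ only through $W$, for which there are finitely many possibilities.

Let $E$ be either the space of all $r\times r$ matrices or that of the symmetric ones. Let $K\subset E$ be compact, convex and $\mathcal P$-invariant, with nonempty interior in $E$. We denote by $X_K$ the set of symmetric $K$-maps, with the topology of locally uniform convergence. By Lemma 2.2(b), it is completely metrizable.

**Theorem 4.2** *For $K$ as above, there is a dense $G_\delta$ set of mappings $g\in X_K$ such that, at every $u\in\mathcal J$:*

- *$\partial_Cg(\lambda(u))=K$;*
- *$V_c(A,\Theta)\in\partial_BG(u)$ for every $c\in\mathcal F(u)$, every extreme point $A$ of $K$, and every $\Theta\in\mathcal S(K)$;*
- *the inclusion (9) is an equality.*

**Proof**

For each possible $W$, fix a countable dense set among the points $p$ with stabilizer $W$, and a countable dense set of pairs $(A,\Theta)$ in $K\times\mathcal S(K)$. For such data and $m\ge1$, let $O$ be the set of $g\in X_K$ for which some ball $B\subseteq B(p,1/m)$ with regular center $x$ satisfies
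$$\Big\|\frac1{|B|}\int_Bg'-A\Big\|<\frac1m,\qquad\|\Delta^g(x)-\Theta\|<\frac1m.$$
By the divergence theorem, the integral depends continuously on $g$. So $O$ is open.

To see that $O$ is dense, let $A_0$ be the average over $\mathcal P$ of an interior point of $K$. For $0<\sigma<1$, the set $K_\sigma:=(1-\sigma)K+\sigma A_0$ is a compact subset of the interior of $K$. Given $g\in X_K$, the mapping $g_\sigma:=(1-\sigma)g+\sigma A_0$ is a symmetric $K_\sigma$-map. Modifying the maps of a $K$-chain in the same way and using (1), we find
$$(1-\sigma)(A,\Theta)+\sigma(A_0,\theta(A_0))\in K_\sigma\times\mathcal S(K_\sigma).$$
Apply Lemma 3.3 with $\Gamma=\mathcal P$ to $K_\sigma$, $g_\sigma$, $p$ and this pair. The resulting mapping is uniformly within $O(\varepsilon)$ of $g_\sigma$. Its Jacobians lie in $(K_\sigma)^\varepsilon\cap E$, which is contained in $K$ for small $\varepsilon$. It belongs to $O$ if first $\sigma$ and then $\varepsilon$ are small enough. This proves density.

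Let $g$ belong to all these countably many sets $O$. Near any point $x$, there are arbitrarily small balls on which the mean of $g'$ approximates any given element of $K$. Hence $\partial_Cg(x)=K$, and $\partial_Bg(x)$ contains every extreme point of $K$.

Fix $u$, an extreme point $A$ of $K$, and $\Theta\in\mathcal S(K)$. There are regular points $x_m\to\lambda(u)$ with $\Delta^g(x_m)\to\Theta$. Since $A\in\partial_Bg(x_m)$ and $\Delta^g$ is continuous at $x_m$, we can move each $x_m$ slightly so that also $x_m\in D_g$ and $g'(x_m)\to A$. Thus $(A,\Theta)\in\mathcal E$, and the second assertion follows from Proposition 3.1. The third follows because $K$ is the convex hull of its extreme points and $V_c$ is affine. ■

For $K=\{A:0\preceq A\preceq I\}$, the elements of $X_K$ are the nonexpansive gradients $\nabla\psi$ of permutation-invariant convex functions. By Moreau's characterization [Mor65], these are the proximal mappings of the permutation-invariant proper closed convex functions $\phi=\psi^*-\|\cdot\|^2/2$. In this class we can identify the Bouligand subdifferential too. The additional step is in the spirit of the results on typical convex surfaces in [Zam80].

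**Corollary 4.3** *There is a dense $G_\delta$ set of symmetric proximal mappings $g$ such that, at every $u\in\mathcal J$, the set $\partial_Bg(\lambda(u))$ consists of all orthogonal projectors of $\mathbb R^r$, and*
$$\partial_BG(u)=\{V_c(A,\Theta):c\in\mathcal F(u),\ A=A^T=A^2,\ \Theta\in\mathcal L\},$$
*where $\mathcal L$ is the closure of the set of arrays (5) with entries in $[0,1]$.*

**Proof**

The extreme points of $K$ are the orthogonal projectors, and $\mathcal S(K)=\mathcal L$ by Proposition 3.5(b). In view of Theorems 3.4(a) and 4.2, it suffices to show that every Jacobian of a typical $g$ is a projector. Put
$$R_g(x,z):=\langle g(x+z)-g(x),z\rangle-\|g(x+z)-g(x)\|^2.$$
Let $O_m$ be the set of $g\in X_K$ such that, for each $x$ with $\|x\|\le m$, some $\rho\in(0,1/m)$ satisfies $\max_{\|z\|=\rho}|R_g(x,z)|<\rho^2/m$. This condition is open in $(g,x)$, and $x$ ranges over a compact set, so $O_m$ is open. If $g\in\bigcap_mO_m$ and $A=g'(x)$ exists, then $\langle Az,z\rangle=\|Az\|^2$ for all $z$. Since $A$ is symmetric, $A=A^2$.

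It remains to prove that $O_m$ is dense. Let $g$ be the proximal mapping of $\phi$, and let $Z$ be a finite set stable under $\mathcal P$. The function
$$\phi_Z(y):=\max_{x\in Z}\big[\phi(g(x))+\langle x-g(x),y-g(x)\rangle\big]$$
is polyhedral and permutation-invariant. It minorizes $\phi$ and equals $\phi$ on $g(Z)$, so $x-g(x)\in\partial\phi_Z(g(x))$ for $x\in Z$. Its proximal mapping $f\in X_K$ therefore agrees with $g$ on $Z$. Both mappings are nonexpansive, so $f$ approximates $g$ when $Z$ is a large fine grid.

Fix $x$, let $x'$ be close to $x$, and put $y=f(x)$, $y'=f(x')$, $w=x-y$, $w'=x'-y'$. As $\phi_Z$ and its conjugate are polyhedral, $\partial\phi_Z(y')\subseteq\partial\phi_Z(y)$ and $\partial\phi_Z^*(w')\subseteq\partial\phi_Z^*(w)$. Thus $w$ and $w'$ are both subgradients of $\phi_Z$ at $y$ and at $y'$. This implies $\langle w'-w,y'-y\rangle=0$, that is, $R_f(x,x'-x)=0$. Hence $f\in O_m$. ■

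We close with a consequence for Newton methods. We call a set of operators *nonsingular* if all its elements are.

**Proposition 4.4** *Let $g$ be symmetric and locally Lipschitz, with $g_i(\lambda)\ne g_j(\lambda)$ whenever $\lambda_i\ne\lambda_j$. In the list*
$$\partial_CG(u),\qquad\partial_Cg(\lambda),\qquad\partial_BG(u),\qquad\partial_Bg(\lambda),$$
*the nonsingularity of each set implies that of the next. None of the three converses holds in general, even in $\mathbb S^2$.*

**Proof**

The operator $V_c(A,\Theta)$ acts as $A$ on the span of $c$. With Proposition 3.1, this gives the third implication. It also gives the first, by taking convex combinations with $c$ fixed. On each space $\mathcal J_{ij}$, the operator multiplies by a nonzero quotient or by $\Theta_{ij}$. By (2) and (4), each $\Theta_{ij}$ is an eigenvalue of a matrix of $\partial_Cg(\lambda)$. This proves the second implication.

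The mapping $g(x)=(|x_1|,|x_2|)^T$ refutes the third converse at $u=0$, since $\Delta^g_{12}(t,-t)=0$. It refutes the second at $u=\mathrm{diag}(1,0)$.

For the first, take $u=0$ and $g_i(x):=x_i/44+\max\{x_i,0\}+\max\{x_1,x_2\}$. Every element of $\partial_Cg(0)$ has the form $D+\mathbf 1w^T$, with $D$ positive diagonal and $w\ge0$. Its determinant $\det D\,(1+w^TD^{-1}\mathbf 1)$ is positive.

Let $v$ be a unit vector, and approach $0$ by matrices with leading eigenvector $v$ and eigenvalues $(t^2,-t)$ or $(-t,-2t)$. We find in $\partial_BG(0)$ the operators
$$U_vH=\tfrac1{44}H+(v^THv)(vv^T+I),\qquad U'_vH=\tfrac1{44}H+(v^THv)I.$$
For $v_\pm=\frac12(1,\pm\sqrt3)^T$, $v_0=(0,1)^T$ and $H=\mathrm{diag}(5,-1)$,
$$\Big(\tfrac3{11}U_{v_+}+\tfrac3{11}U_{v_-}+\tfrac5{11}U'_{v_0}\Big)H=\tfrac1{44}\big[\mathrm{diag}(5,-1)+\mathrm{diag}(15,21)-20I\big]=0.$$
So $\partial_CG(0)$ contains a singular operator. ■

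## References

[Bae06] M. Baes, *Spectral Functions and Smoothing Techniques on Jordan Algebras*, Ph.D. thesis, Université catholique de Louvain, 2006.

[Bae07] M. Baes, *Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras*, Linear Algebra Appl. **422** (2007), 664–700.

[Bae08] M. Baes, *Bouligand and Clarke subdifferentials of spectral mappings in Euclidean Jordan algebras*, manuscript, September 2008.

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[BF21] D. Bartl and M. Fabian, *Every compact convex subset of matrices is the Clarke Jacobian of some Lipschitzian mapping*, Proc. Amer. Math. Soc. **149** (2021).

[BW00] J. Borwein and X. Wang, *Lipschitz functions with maximal Clarke subdifferentials are generic*, Proc. Amer. Math. Soc. **128** (2000), 3221–3229.

[CQT03] X. Chen, H. Qi, and P. Tseng, *Analysis of nonsmooth symmetric-matrix-valued functions with applications to semidefinite complementarity problems*, SIAM J. Optim. **13** (2003), 960–985.

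[DSST20] C. Ding, D. Sun, J. Sun, and K.-C. Toh, *Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian*, SIAM J. Optim. **30** (2020), 630–659.

[FK94] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[FM94] W. Fulton and R. MacPherson, *A compactification of configuration spaces*, Ann. of Math. **139** (1994), 183–225.

[KTX09] L. Kong, L. Tunçel, and N. Xiu, *Clarke generalized Jacobian of the projection onto symmetric cones*, Set-Valued Var. Anal. **17** (2009), 135–151.

[LT20] B. Lourenço and A. Takeda, *Generalized subdifferentials of spectral functions over Euclidean Jordan algebras*, SIAM J. Optim. **30** (2020), 3387–3414.

[McS34] E. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. **40** (1934), 837–842.

[Mor65] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.

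[MS06] J. Malick and H. Sendov, *Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices*, Set-Valued Anal. **14** (2006), 273–293.

[Nes05] Yu. Nesterov, *Lexicographic differentiation of nonsmooth functions*, Math. Program. **104** (2005), 669–700.

[PSS03] J.-S. Pang, D. Sun, and J. Sun, *Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems*, Math. Oper. Res. **28** (2003), 39–63.

[Qi93] L. Qi, *Convergence analysis of some algorithms for solving nonsmooth equations*, Math. Oper. Res. **18** (1993), 227–244.

[QS93] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program. **58** (1993), 353–367.

[QY03] H. Qi and X. Yang, *Semismoothness of spectral functions*, SIAM J. Matrix Anal. Appl. **25** (2003), 766–783.

[Zam80] T. Zamfirescu, *The curvature of most convex surfaces vanishes almost everywhere*, Math. Z. **174** (1980), 135–139.
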